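# Lossless convex conditions for Koopman-based control with stability and performance guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controller design for an unknown nonlinear system from a continuous-time bilinear Koopman surrogate with a proportional error bound. The available sum-of-squares (SOS) conditions for stability and quadratic performance are only sufficient. We derive a hierarchy of convex conditions that is also necessary. For a dictionary containing the state, compact sets of admissible and initial states, and a prescribed disturbance amplitude, some level is feasible if and only if some causal controller meets the specification, with an arbitrarily small margin, for all time-varying residuals within the bound. Every solution yields a sampled-data feedback with exponential stability and bias-free quadratic performance. For polynomial dictionaries and semialgebraic sets, the levels are semidefinite programs. The result is structural, and we do not bound the required degree.

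## 1 Introduction

Bilinear surrogates of the Koopman generator connect data-driven control of nonlinear systems with robust control. If the residual of the surrogate is bounded in proportion to the state and input, then a controller that tolerates all such residuals also works for the unknown system [2–4].

Strässer, Berberich, Schaller, Worthmann, and Allgöwer [1] obtain such controllers from SOS programs. They guarantee exponential stability [1, Thm. 3] and quadratic performance [1, Thm. 7, Cor. 9] using a polynomial feedback and a Lyapunov function that is quadratic in the lifted state. Later works treat set-membership models [5], output feedback [6, 7], and operator Lyapunov and Riccati formulations [8]. These results are sufficient conditions, and the loss can be severe. For instance, a homogeneous single-input bilinear model has a quadratic control Lyapunov function only if a constant input stabilizes it [9].

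More general Lyapunov functions usually destroy convexity and lead to alternating schemes [10]. Density functions restore convexity but give almost-everywhere guarantees [11]. The convex conditions for nonlinear $H_\infty$ control in [12] require an additional integrability property. The exact characterization through the Hamilton–Jacobi–Isaacs inequality [13] is nonconvex.

In this paper, we show that convexity can be retained without loss. We keep the surrogate and the error bound of [1], assume that the dictionary contains the state, and work on compact sets with bounded disturbances. Theorem 4 gives inequalities that are affine in one polynomial. They are feasible, for some values of three integer parameters, exactly when the robust performance problem can be solved with a margin by *any* causal controller. Stabilization is a special case. To our knowledge, this is the first convex necessary and sufficient condition for this performance problem.

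Several ingredients have precedents. Averaging over inputs convexifies controlled reach-avoid problems in discrete time [14], and selecting an input by minimizing coupled functions is the principle behind Lyapunov–Metzler inequalities [15]. Our use of inf-convolution and sampled discontinuous feedback follows [16]. Completeness up to a robustness margin is familiar from symbolic control [17]. The additional difficulty here is an indefinite supply rate, which must be respected on an infinite horizon and at all scales near the origin. We make the stored energy a variable of the certificate and show that, among sufficiently many level sets, two are close enough to produce an exact storage function.

Sections 2 and 3 introduce the problem and the surrogate. Section 4 contains the results, Section 5 gives an example, and Section 6 concludes. The proofs are collected in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball, and $\otimes$ for the Kronecker product. The letters $c,C$ denote positive constants that may change between occurrences.

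## 2 Problem setting

Consider

$$
\begin{aligned}
\dot x&=f_{\rm c}(x,u)+B_ww,\qquad f_{\rm c}(x,u)=f(x)+\textstyle\sum_{i=1}^m g_i(x)u_i,\\
y&=C_y\Phi(x)+Du+\tilde D(u\otimes\Phi(x))+D_ww,
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and unknown locally Lipschitz $f,g_i$. The dictionary $\Phi\in C^1(\mathbb R^n,\mathbb R^N)$ satisfies $\Phi(0)=0$ and has $x$ as its first $n$ components. The disturbance obeys $|w(t)|^2\le\nu$ for a given $\nu>0$.

The initial set $\mathbb X_0$ and the sampling region $\mathbb X$ are compact, with

$$r_0\mathcal B\subseteq\mathbb X_0\subseteq\mathbb X\subseteq R\mathcal B,\qquad r_0>0,\quad R\in\mathbb N.$$

Performance is measured by $s(w,y)=w^\top Q_ww+2w^\top S_wy+y^\top R_wy$, where

$$R_w\succ0,\qquad H:=Q_w+S_wD_w+D_w^\top S_w^\top+D_w^\top R_wD_w\prec0.$$

The first condition is assumed in [1], and the second follows from the performance condition there. We write $\hat s(x,u,w)$ for $s(w,y)$ with $y$ from (1). The *stabilization problem* is the case in which $w$ and $y$ are absent and $s=0$.

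## 3 Koopman-based bilinear surrogate model

### 3.1 Error bound and control objective

Let $A,B_0,\tilde B$ be the matrices estimated from data. Let $J$ be the Jacobian of $\Phi$, and put $B(x)u=B_0u+\tilde B(u\otimes\Phi(x))$. Given error constants $c_x,c_u\ge0$, define for $\varepsilon\in[0,1]$

$$F_\varepsilon(x,u)=\big\{\xi\in\mathbb R^n: |J(x)\xi-A\Phi(x)-B(x)u|\le(c_x+\varepsilon)|\Phi(x)|+(c_u+\varepsilon)|u|\big\}.$$

**Assumption 1.** $f_{\rm c}(x,u)\in F_0(x,u)$ for all $x\in\mathbb X$ and $u\in\mathbb R^m$.

This is the proportional error bound of [1, Prop. 1]. If it is known with a certain probability, then our guarantees for (1) hold with that probability. Within $\mathbb X$, the trajectories of (1) are trajectories of

$$\Sigma_\varepsilon:\qquad \dot x=\xi+B_ww,\qquad \xi\in F_\varepsilon(x,u),\qquad |w|^2\le\nu.$$

Here $x$ is absolutely continuous, $u$ is locally square integrable, and $\xi,w$ are measurable. We require of a controller only that it cannot restrict the future uncertainty.

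**Definition 2.** A *causal controller* for $\Sigma_\varepsilon$ is a family of trajectories on finite intervals, called closed-loop trajectories, with two properties.

1. It contains the trajectory of length zero at each point of $\mathbb X_0$.
2. Suppose a closed-loop trajectory ends in an open ball $\mathcal O\subset\mathbb X$, and $d:u\mapsto(\xi,w)$ is a smooth map satisfying the constraints of $\Sigma_\varepsilon$ for all $x\in\mathcal O$ and all $u$. Then there is a closed-loop continuation with $(\xi,w)=d(u)$ that either stays in $\mathcal O$ for one time unit or ends on first reaching $\partial\mathcal O$.

This includes continuous static feedback, well-posed dynamic feedback, and arbitrary sampled-data laws with memory.

**Definition 3.** The problem is *strictly solvable* if there are $\varepsilon,\beta>0$ and a causal controller for $\Sigma_\varepsilon$ whose closed-loop trajectories from $\mathbb X_0$ satisfy, for all $t$,

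$$\operatorname{dist}(x(t),\mathbb R^n\setminus\mathbb X)\ge\varepsilon,\qquad \int_0^t\Big(s(w,y)+\varepsilon|(x,u,w)|^2\Big)\,d\tau\le\beta|x(0)|^2.\tag{2}$$

For $x(0)=0$, this gives the quadratic performance inequality of [1, Def. 6] without a bias term. For the stabilization problem, the integral bound holds whenever $|x(t)|+|u(t)|\le Ce^{-ct}|x(0)|$.

### 3.2 Polar coordinates

Write

$$x=\sigma\theta,\quad u=\sigma v,\quad \xi=\sigma\zeta,\quad w=\sigma\omega,\quad z=(\theta,\sigma),\quad \eta=\zeta+B_w\omega.$$

The point $z$ belongs to the compact set

$$Z=\{z:|\theta|=1,\ \sigma\ge0,\ \sigma\theta\in\mathbb X\}\subset\mathbb K:=[-1,1]^n\times[0,R].$$

Define $Z_0$ and $Z_\partial$ in the same way from $\mathbb X_0$ and $\partial\mathbb X$. The function $\Psi(z)=\int_0^1J(t\sigma\theta)\theta\,dt$ extends $\Phi(\sigma\theta)/\sigma$ continuously to $\sigma=0$. Set

$$
\begin{aligned}
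\tilde F_\varepsilon(z,v)&=\{\zeta:|J(\sigma\theta)\zeta-A\Psi(z)-B(\sigma\theta)v|\le(c_x+\varepsilon)|\Psi(z)|+(c_u+\varepsilon)|v|\},\\
\tilde s(z,v,\omega)&=s\big(\omega,\ C_y\Psi(z)+Dv+\tilde D(v\otimes\Phi(\sigma\theta))+D_w\omega\big).
\end{aligned}
$$

For $\sigma>0$, we have $F_\varepsilon=\sigma\tilde F_\varepsilon$ and $\hat s=\sigma^2\tilde s$. We call $(\zeta,\omega)$ *admissible* if $\zeta\in\tilde F_0(z,v)$ and $\sigma^2|\omega|^2\le\nu$. Finally, let

$$\mathcal L_\eta W=\nabla_\theta W^\top(I-\theta\theta^\top)\eta+\sigma\,\theta^\top\eta\,\partial_\sigma W,\qquad \mathcal E_\eta W=\mathcal L_\eta W+2\theta^\top\eta\,W.$$

Thus $\mathcal L_\eta$ is the Koopman generator in polar coordinates, and $V(x)=\sigma^2W(z)$ satisfies $\dot V=\sigma^2\mathcal E_\eta W$.

## 4 Koopman-based control with lossless guarantees

### 4.1 Controller design

A *parameter triple* is $(M,b,k)\in\mathbb N^3$ with $k\ge1+b/r_0^2$ and $H+\frac3kB_w^\top B_w\prec0$. It determines

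$$\mathbb U=[-M,M]^m,\qquad \mathcal A=\{(z,a)\in Z\times[0,k]:\sigma^2a\le b\},\qquad T_k=R\big(4(n+1)k^3\big)^{n+2}.$$

The decision variable is a polynomial $\rho(z,a,v)$, where $\sigma^2a$ represents stored energy. Let $\bar\rho(z,a)$ be its mean over $v\in\mathbb U$, and put

$$\mathcal G\rho=\mathcal L_\eta\rho-\Big(2a\,\theta^\top\eta+\tfrac3k(1+|\eta|^2)\Big)\partial_a\rho+k\bar\rho.$$

We impose the following conditions for all $v\in\mathbb U$ and, in (3b) and (3c), for all admissible $(\zeta,\omega)$:

$$
\begin{aligned}
k\,\partial_a\rho\pm\partial_{z_i}\rho&>0&&\text{on }\mathbb K\times[0,k],\ i=1,\dots,n+1,&&\text{(3a)}\\
\mathcal G\rho-\tilde s\,\partial_a\rho&>0&&\text{on }\mathcal A,&&\text{(3b)}\\
\mathcal G\rho&>0&&\text{on }\mathcal A\text{ where }\sigma^2(a+1/k)\ge b,&&\text{(3c)}\\
\rho&<1&&\text{on }\mathcal A\text{ where }a=0\text{ or }z\in Z_\partial,&&\text{(3d)}\\
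\bar\rho(z,b/R^2)&>2^{T_k}&&\text{on }Z_0.&&\text{(3e)}
\end{aligned}
$$

All of them are affine in the coefficients of $\rho$.

To construct the feedback, let $a_\lambda(z)$ be the least $a\in[0,k]$ with $\max_{v\in\mathbb U}\rho(z,a,v)\ge\lambda$, or $k$ if there is none. Choose $\ell\in\{1,2,4,\dots,2^{T_k-1}\}$ such that

$$a_{2\ell}(z)-a_\ell(z)<k^{-2}\quad\text{for all }z\in Z.\tag{4}$$

Set $\mu(0)=0$ and $\mu(\sigma\theta)=\sigma v^*$, where $(a^*,v^*)$ is any solution of

$$\min\Big\{a-\frac{\rho(z,a,v)}{\ell k^2}:\ a\in[0,k],\ v\in\mathbb U,\ \ell\le\rho(z,a,v)\le2\ell\Big\}.\tag{5}$$

**Theorem 4.** *In the setting of Section 2, let Assumption 1 hold. The problem is strictly solvable if and only if (3) has a polynomial solution for some parameter triple.*

*For every solution, a level $\ell$ satisfying (4) exists. For every sufficiently small $\Delta t>0$, the feedback*

$$u(t)=\mu(x(i\Delta t)),\qquad t\in[i\Delta t,(i+1)\Delta t),$$

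*is well defined along all trajectories from $\mathbb X_0$ and achieves (2) for $\Sigma_\varepsilon$, and hence for (1), with some $\varepsilon,\beta>0$. For $w=0$, it ensures $|x(t)|\le Ce^{-ct}|x(0)|$.*

*Proof.* See Appendix A. ∎

In particular, for $s=|y|^2-\gamma^2|w|^2$, the infimum of the gains certified by (3) equals the infimum of the gains strictly achievable by causal controllers. The analogous statements hold for the tolerable error constants, the disturbance amplitude, and the initial set.

### 4.2 SOS formulation and comparison

**Corollary 5.** *In Theorem 4, suppose also that $\Phi$ is polynomial and that $\mathbb X,\mathbb X_0$ are semialgebraic. Then the problem is strictly solvable if and only if the SOS relaxation of (3) described in Appendix B is feasible for some parameter triple and some degree. Each relaxation is a semidefinite program.*

*Proof.* See Appendix B. ∎

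The designs in [1] use $V_0=\Phi^\top P^{-1}\Phi$ and its largest sublevel set $\{V_0\le c^*\}\subseteq\mathbb X$.

**Corollary 6.** *Let Assumption 1 hold. Suppose the SOS condition of [1, Thm. 3] is feasible and $\mathbb X_0\subset\{V_0<c^*\}$. Then (3) is feasible for the stabilization problem. The same holds for [1, Cor. 9] and the performance problem, for all sufficiently small $\nu$.*

*Proof.* See Appendix C. ∎

The guarantee in [1, Cor. 9] also concerns sufficiently small disturbances, whereas Theorem 4 treats any prescribed amplitude. Section 5 shows that the converse of Corollary 6 fails.

**Remark 7.** Losslessness refers to the pointwise error bound, so the residual may vary in time. A controller that exploits further knowledge of $f$ and $g_i$ may do better. Moreover, we make no claim of numerical efficiency. The threshold $2^{T_k}$ is very large, and (5) is a global minimization in $m+1$ variables. The size of the threshold serves only to guarantee (4). Any smaller power $2^T$ gives the same closed-loop guarantees if (4) is verified afterwards for some $\ell\in\{1,2,\dots,2^{T-1}\}$.

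## 5 Example

Identify $\mathbb R^2$ with $\mathbb C$ and consider

$$\dot x=(1+x)u+w,\qquad y=x,\qquad s=|y|^2-\gamma^2|w|^2.$$

Take $\Phi(x)=x$, $A=0$, and $B(x)u=(1+x)u$, together with

$$\mathbb X=\{|x|\le4\},\qquad \mathbb X_0=\{\tfrac12\le|1+x|\le2\}.$$

**Proposition 8.** *For all $c_x\ge0$ and $\gamma,\nu>0$, conditions (3) are feasible for some parameter triple if and only if $c_u<1/2$. However, no locally Lipschitz static feedback exponentially stabilizes the origin on $\mathbb X_0$, even without residual and disturbance.*

*Proof.* See Appendix D. ∎

Hence no dictionary, degree, or amount of data allows the continuous-time designs of [1, 2] to certify $\mathbb X_0$. Theorem 4 certifies it up to the exact error threshold.

## 6 Conclusion

For continuous-time Koopman surrogates whose dictionary contains the state, we characterized strict robust stability and performance on compact sets by convex conditions. Static sampled-data feedback suffices whenever any causal controller succeeds with a margin. Degree bounds, smaller thresholds, and discrete-time surrogates are not treated here.

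## A Proof of Theorem 4

### A.1 Preliminaries

The first $n$ rows of $J$ form the identity, $|\Phi(x)|\ge|x|$, and $J,B$ are uniformly continuous on $R\mathcal B$. Together with Assumption 1 and the conditions on $s$, this gives the following facts for $x,x'\in\mathbb X$.

**(F1)** $F_\varepsilon(x,u)$ is nonempty, compact, and convex, and its elements satisfy $|\xi|\le C(|x|+|u|)$. Likewise, $|\zeta|\le C(1+|v|)$ on $\tilde F_\varepsilon(z,v)$.

**(F2)** For $\varepsilon<\varepsilon'$, there is $r_1\in(0,1)$ such that

$$F_\varepsilon(x,u)+r_1|x|\mathcal B\subseteq F_{\varepsilon'}(x',u)\quad\text{whenever }|x-x'|\le r_1|x|.$$

Indeed, both sides of the defining inequality change by $o(1)(|x|+|u|)$ as $r_1\to0$. Similarly, $\tilde F_\varepsilon(z,v)\subseteq\tilde F_{\varepsilon'}(z',v')$ if $(z,v)$ and $(z',v')$ are sufficiently close, uniformly for bounded $v$.

**(F3)** We have $\hat s\ge-C|w|^2$ and

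$$|\hat s(x,u,w)-\hat s(x',u,w)|\le C|x-x'|(1+|u|)(|x|+|x'|+|u|+|w|).$$

If $|x-x'|\le r|x|$ with $r\le1$, the right side is at most $Cr|(x,u,w)|^2$.

**(F4)** Let $Q,\nabla_zQ,v$ be bounded and $\kappa>0$ small. Since $H\prec0$, the inequality $\mathcal E_\eta Q+\tilde s\le-\kappa(1+|\omega|^2)$ holds automatically for all large $\omega$. For the remaining $\omega$, all variables range over compact sets. Hence a strict inequality $\mathcal E_\eta Q+\tilde s<0$ on a closed set holds with such a margin and survives small perturbations of the variables and constraints.

Both directions of the proof use a counting argument.

**Lemma 9.** *Let $h_0,\dots,h_T$ be a pointwise monotone sequence of $L$-Lipschitz functions with values in $[0,L]$. Suppose their domain is covered by $N_0$ closed balls of radius $\delta/(4L)$. If $T\ge4LN_0/\delta$, then $\sup|h_{i+1}-h_i|<\delta$ for some $i<T$.*

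*Proof.* The sum of $|h_{i+1}-h_i|$ over all centers and all $i$ is at most $LN_0$. For some $i$, the difference is therefore at most $\delta/4$ at every center, and at most $3\delta/4$ everywhere. ∎

**Definition 10.** A continuous $V:\mathbb X\to\mathbb R$ is a *storage function* with level $b$ if there are $\varepsilon,C>0$ such that

- **(S1)** $|x|^2/C\le V(x)\le C|x|^2$, $V<b$ on $\mathbb X_0$, and $V>b$ on $\partial\mathbb X$,

and, for every $x\in\Omega:=\{V\le b\}$, there are $p,u$ with $|p|,|u|\le C|x|$ such that, for all $x'\in\mathbb X$, $\xi\in F_\varepsilon(x,u)$, and $|w|^2\le\nu$,

- **(S2)** $V(x')\le V(x)+p^\top(x'-x)+C|x'-x|^2$,
- **(S3)** $p^\top(\xi+B_ww)+\hat s(x,u,w)\le-\varepsilon(|x|^2+|w|^2)$,
- **(S4)** $p^\top(\xi+B_ww)\le-\varepsilon$ if $V(x)\ge b-\varepsilon$.

We always take $\varepsilon<b/2$. At $x=0$, conditions (S2)–(S4) follow from (S1) and $H\prec0$ for small $\varepsilon$.

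**Definition 11.** A smooth function $Q(z,v,\lambda)$ on $\mathbb K\times\mathbb U\times[1,2]$ is a *certificate* with level $b$ if $W=\min_{v,\lambda}Q$ satisfies the following.

- **(C1)** $W>0$ on $Z$, $\sigma^2W<b$ on $Z_0$, and $\sigma^2W>b$ on $Z_\partial$.
- **(C2)** If $z\in Z$ and $\sigma^2W(z)\le b$, then $\mathcal E_\eta Q+\tilde s<0$ at every minimizer $(v,\lambda)$ and for all admissible $(\zeta,\omega)$.
- **(C3)** If $\sigma^2W(z)=b$, then also $\mathcal E_\eta Q<0$ there.

### A.2 Sufficiency

**Lemma 12.** *Given a storage function, sample and hold the inputs $u$ from Definition 10. For sufficiently small $\Delta t$, this feedback solves the problem strictly and is exponentially stabilizing for $w=0$.*

*Proof.* Consider one sampling interval of $\Sigma_{\varepsilon/2}$ starting at $x_0\in\Omega$, with associated $p,u$. Since $\Omega$ is compact in the interior of $\mathbb X$ and velocities are bounded, the state stays in $\mathbb X$ for small $\Delta t$. Put

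$$\Delta(\tau)=x(\tau)-x_0,\qquad I(t)=\int_0^t(|x_0|^2+|w|^2)\,d\tau.$$

By (F1) and the Gronwall and Cauchy–Schwarz inequalities, $|\Delta(\tau)|^2\le C\Delta t\,I(t)$ for $\tau\le t\le\Delta t$.

If $|\Delta|\le r_1|x_0|/2$, then $\xi\in F_\varepsilon(x_0,u)$ by (F2). Otherwise $|x_0|\le C|\Delta|$, and any $\xi_0\in F_\varepsilon(x_0,u)$ satisfies $|p^\top(\xi-\xi_0)|\le C|\Delta|^2$. In both cases, (S3) and (F3) give

$$p^\top\dot x+\hat s(x,u,w)\le-\varepsilon(|x_0|^2+|w|^2)+C|\Delta|(|x_0|+|\Delta|+|w|).$$

Integrating and using (S2), we obtain

$$V(x(t))-V(x_0)+\int_0^t s\,d\tau\le-(\varepsilon-C\Delta t)I(t)\le-\tfrac\varepsilon2I(t).\tag{6}$$

If $V(x_0)<b-\varepsilon$, then $V(x(t))\le V(x_0)+C\Delta t\le b$. Otherwise $|x_0|$ is bounded away from zero, so $\xi\in F_\varepsilon(x_0,u)$ throughout the interval. Then (S2) and (S4) yield $V(x(t))\le V(x_0)-\varepsilon t+Ct^2\le b$. Thus $\Omega$ is invariant.

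Since $\int_0^t|(x,u,w)|^2d\tau\le CI(t)$, summing (6) over the sampling intervals proves (2) with a smaller margin. For $w=0$, we have $s\ge0$, so (6) and (S1) give $V(x(t))\le(1-ct)V(x_0)$ on each interval. ∎

**Lemma 13.** *For a certificate $Q$, the function $V(\sigma\theta)=\sigma^2W(z)$ is a storage function, with $u=\sigma v$ for any minimizer $(v,\lambda)$.*

*Proof.* Condition (S1) follows from (C1). The functions $x\mapsto|x|^2Q(x/|x|,|x|,v,\lambda)$ majorize $V$. Their gradients are $O(|x|)$ and Lipschitz on $R\mathcal B$, uniformly in $(v,\lambda)$. Taking for $p$ the gradient of a minimizing member gives (S2) and $p^\top(\xi+B_ww)=\sigma^2\mathcal E_\eta Q$. Now (S3) and (S4) follow from (C2) and (C3) by (F4) and compactness. ∎

It remains to construct a certificate from a solution $\rho$ of (3). Put $\delta=k^{-2}$.

*Step 1: level functions.* By (3a), $\partial_a\rho>0$ on $\mathbb K\times[0,k]\times\mathbb U$. Modify $\rho$ for $a\notin[0,k]$ by blending $\partial_a\rho$ smoothly into the constant $1$ while keeping it positive. Then $\rho(z,\alpha,v)=\lambda$ defines a smooth function $\alpha(z,v,\lambda)$ with

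$$\nabla_z\alpha=-\nabla_z\rho/\partial_a\rho,\qquad \partial_\lambda\alpha=1/\partial_a\rho.\tag{7}$$

Let $W_\lambda=\min_v\alpha(\cdot,v,\lambda)$. The function $a_\lambda$ is the truncation of $W_\lambda$ to $[0,k]$, and it is nondecreasing in $\lambda$. By (3a) and (7), it is $k$-Lipschitz on the box $\mathbb K$ in the 1-norm.

Cubes of side $1/(2(n+1)k^3)$ show that $\mathbb K$ is covered by $R(4(n+1)k^3)^{n+1}$ balls of radius $\delta/(4k)$ in this norm. Lemma 9, applied to $h_i=a_{2^i}$, therefore provides $\ell$ satisfying (4).

*Step 2: the certificate.* Define

$$Q(z,v,\lambda)=\alpha(z,v,\ell\lambda)+\delta(2-\lambda),\qquad\lambda\in[1,2].$$

Its minimum satisfies $W_\ell\le W\le W_{2\ell}$. By (3d), $W_\ell>0$ on $Z$. On $Z_\partial$, we have $b/\sigma^2\le b/r_0^2<k$, so (3d) also gives $W_\ell>b/\sigma^2$. By (3e), $W_{2\ell}<b/R^2$ on $Z_0$. This proves (C1).

*Step 3: dissipation.* Let $z\in Z$ satisfy $\sigma^2W(z)\le b$. Either $z\in Z_0$ or $\sigma>r_0$, and in both cases $W(z)\le b/r_0^2\le k-1$. Hence $a_\ell(z)=W_\ell(z)$. By (4), $a_{2\ell}(z)<k$, so

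$$W_{2\ell}(z)<W_\ell(z)+\delta.$$

The two sides are the minima of $Q$ over $v$ for $\lambda=2$ and $\lambda=1$. Every minimizer $(v,\lambda)$ thus has $\lambda>1$, which implies $\partial_\lambda Q\le0$. At $a=\alpha(z,v,\ell\lambda)$, this reads $\ell/\partial_a\rho\le\delta$.

Since $v$ minimizes $\alpha(z,\cdot,\ell\lambda)$, we have $\rho(z,a,v')\le\ell\lambda$ for all $v'\in\mathbb U$. Consequently,

$$k\bar\rho/\partial_a\rho\le2k\ell/\partial_a\rho\le2/k.$$

Moreover, $0<a\le W(z)\le a+\delta$, so $(z,a)\in\mathcal A$. Dividing (3b) by $\partial_a\rho$ and using (7) gives

$$\mathcal L_\eta\alpha+2a\,\theta^\top\eta+\tilde s<-\tfrac1k(1+|\eta|^2).$$

Passing from $\alpha$ to $Q$ adds at most $2\delta|\eta|\le(1+|\eta|^2)/k$, which proves (C2). If $\sigma^2W=b$, then $\sigma^2(a+1/k)\ge b$, and the same computation with (3c) proves (C3).

Finally, $Q=a-\rho/(\ell k^2)+2\delta$, and all minimizers have $a\in[0,k]$. They are therefore exactly the solutions of (5). Lemmas 12 and 13 complete the proof of sufficiency.

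### A.3 Necessity

**Lemma 14.** *If the problem is strictly solvable, then there is a storage function with $b\in\mathbb N$ and $V(x)\le b|x|^2/(2R^2)$ on $\mathbb X_0$.*

*Proof.* Decrease $\varepsilon$ so that $H+\varepsilon I\prec0$, discarding the trajectories that are no longer allowed. Along closed-loop trajectories from $\mathbb X_0$, define

$$e(t)=\beta|x(0)|^2-\int_0^t\big(s+\varepsilon|(x,u,w)|^2\big)d\tau\ge0.$$

Let $\mathcal R$ be the closure of the set of all pairs $(x(t),e(t))$, and put $U(x)=\min\{e:(x,e)\in\mathcal R\}$, with $\min\emptyset=\infty$. Then $U\ge0$ is lower semicontinuous, and $U\le\beta|x|^2$ on $\mathbb X_0$. Its domain $\mathcal D=\{U<\infty\}$ has distance at least $\varepsilon$ from $\mathbb R^n\setminus\mathbb X$.

*Step 1: a differential inequality.* Suppose that $U-\varphi$ has a minimum at $\bar x\in\mathcal D\setminus\{0\}$, where $\varphi\in C^1$, and put $p=\nabla\varphi(\bar x)$. We claim that some $u$ satisfies

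$$p^\top(\xi+B_ww)+\hat s(\bar x,u,w)+\tfrac\varepsilon2|(\bar x,u,w)|^2\le0\tag{8}$$

for all $\xi\in F_{\varepsilon/2}(\bar x,u)$ and $|w|^2\le\nu$.

Otherwise, each $u$ has a violating pair $(\xi,w)$. For nearby inputs, this pair still violates (8), and $\xi$ belongs to $F_{3\varepsilon/4}$. The constraints are convex and the left side of (8) is concave in $(\xi,w)$. A partition of unity therefore gives a smooth map $d(u)=(\xi,w)$ that violates (8) for every $u$, with $\xi\in F_{3\varepsilon/4}(\bar x,u)$ and $|w|^2\le\nu$.

By (F1)–(F3), there is a ball $\mathcal O$ of radius $r'$ around $\bar x$ on which, for all $u$, we have $\xi\in F_\varepsilon(x,u)$ and

$$\nabla\varphi(x)^\top(\xi+B_ww)+\hat s(x,u,w)+\varepsilon|(x,u,w)|^2\ge\tfrac\varepsilon4|(\bar x,u,w)|^2\ge c(1+|\xi+B_ww|).$$

Normalize $\varphi(\bar x)=U(\bar x)$, so that $\varphi(x)-e\le0$ on $\mathcal R$. Take a closed-loop trajectory ending arbitrarily close to $(\bar x,U(\bar x))$ and continue it with $d$ as in Definition 2. Then $\varphi(x)-e$ increases by at least $c\min\{1,r'/2\}$ and becomes positive. This contradiction proves (8).

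Setting $w=0$ in (8) and using (F1) and (F3) also gives

$$|\bar x|+|u|\le C|p|.\tag{9}$$

*Step 2: regularization.* Fix a small $r\in(0,\varepsilon/3)$. Choose a finite $r$-net in $\mathcal D$, and let $b_0$ be the maximum of $U$ on it. Take $L$ large, with $Lr^2\ge\max\{b_0,\beta R^2\}$ and $b:=9Lr^2\in\mathbb N$. Define

$$V(x)=\min_{\bar x}\big\{U(\bar x)+L|x-\bar x|^2\big\},\qquad p=2L(x-\bar x),$$

where $\bar x$ is a minimizer. Then $V$ is continuous, (S2) holds, and $V\le L|x|^2$. On $\mathbb X_0$, we have $V\le\beta|x|^2\le b|x|^2/(2R^2)$. On $\partial\mathbb X$, we have $V\ge L\varepsilon^2>b$.

Let $x\in\Omega\setminus\{0\}$. Distinguishing $x\in\mathbb X_0$ from $|x|>r_0$ gives

$$|x-\bar x|\le\max\big\{\sqrt{\beta/L},\,3r/r_0\big\}\,|x|.$$

The factor is arbitrarily small for small $r$ and large $L$. In particular, $\bar x\ne0$, and Step 1 applies with $\varphi=-L|x-\cdot|^2$. By (9), we have $|p|,|u|\le C|x|$ and $V(x)\ge|p|^2/(4L)\ge c|x|^2$. Since $V>b$ outside $\Omega$, this completes (S1).

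For $\xi\in F_{\varepsilon/4}(x,u)$, (F2) allows us to insert $\xi+r_1|x|p/|p|$ into (8), with $r_1$ independent of $r$ and $L$. Using (F3), we obtain

$$p^\top(\xi+B_ww)+\hat s(x,u,w)+r_1|x||p|\le-\tfrac\varepsilon4|(x,u,w)|^2.\tag{10}$$

This proves (S3).

If $\operatorname{dist}(x,\mathcal D)\le r$, then $V(x)\le b_0+4Lr^2\le5b/9$. Thus $V(x)>5b/9$ implies $|p|\ge2Lr$, and also $|x|>r_0$ because $\mathbb X_0\subseteq\mathcal D$. In that case, (10) and (F3) give $p^\top(\xi+B_ww)\le C\nu-2Lrr_0r_1$, with $C$ independent of $L$. This proves (S4) for large $L$. ∎

The quotient $V(x)/|x|^2$ may oscillate as $x\to0$ along a ray, which prevents polynomial approximation in $z$. The next lemma removes these oscillations.

**Lemma 15.** *A storage function as in Lemma 14 yields, for some $M$, a certificate $Q(z,v)$ that is independent of $\lambda$ and satisfies $W<b/R^2$ on $Z_0$.*

*Proof.* For $\sigma>0$, write $\tau=\log\sigma$ and $W_0(\theta,\tau)=V(\sigma\theta)/\sigma^2$. In these variables,

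$$\mathcal E_\eta P=\nabla_\theta P^\top(I-\theta\theta^\top)\eta+\theta^\top\eta\,(\partial_\tau P+2P),$$

whose coefficients do not depend on $\tau$.

*Step 1: smooth majorants.* For $x\in\Omega\setminus\{0\}$, evaluate the right side of (S2) at $x'=\sigma\theta$ and divide by $\sigma^2$. This gives a smooth function $P_x\ge W_0$ that touches $W_0$ at the point representing $x$. Its derivatives up to order two are bounded uniformly in $x$ for $|\tau-\log|x||\le1$. At the touching point, with $v=u/|x|$, (S3) reads

$$\mathcal E_\eta P_x+\tilde s\le-\varepsilon(1+|\omega|^2)\quad\text{for }\zeta\in\tilde F_\varepsilon,\ \sigma^2|\omega|^2\le\nu.\tag{11}$$

After decreasing $\varepsilon$, (F4) provides $\sigma_0=e^{\tau_0}<r_0$ such that (11) holds for *all* $\omega$ when $|x|\le\sigma_0$. Decrease $\sigma_0$ further so that, for any two radii in $[0,\sigma_0]$ and the same $\theta,v$, the set $\tilde F_{\varepsilon/2}$ at one radius is contained in $\tilde F_\varepsilon$ at the other, and the values of $\tilde s$ differ by at most $\frac\varepsilon4(1+|\omega|^2)$.

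*Step 2: removing the oscillations.* Fix $\delta\in(0,1)$ and put

$$W^T(\theta,\tau)=\min_{|t|\le T}W_0(\theta,\tau+t).$$

By (S1) and (S2), the functions $W_0(\cdot,\tau)$ with $\tau\le\tau_0$ are uniformly bounded and uniformly Lipschitz on the sphere. Apply Lemma 9 to $W^0,W^4,W^8,\dots$ at a fixed scale. It gives $T_*=T_*(\delta)$ such that, for every $\tau_1\le\tau_0-T_*$, some $T\in[2,T_*-2]$ satisfies

$$W^{T-2}(\cdot,\tau_1)-W^{T+2}(\cdot,\tau_1)<\delta.\tag{12}$$

Choose $\tau_1$ sufficiently negative and a smooth $\chi:\mathbb R\to[0,1]$ with

$$\chi=1\text{ for }\tau\le\tau_1+2,\qquad \chi=0\text{ for }\tau\ge\tau_0-T_*,\qquad |\chi'|\le\delta/T_*.$$

Take $T$ from (12). Let $g$ be smooth with $0\le g'\le1$, with $g=\tau_1$ for $\tau\le\tau_1-1$, and with $g(\tau)=\tau$ for $\tau\ge\tau_1+1$. Define

$$W_1(\theta,\tau)=\min_{|t|\le T}W_0\big(\theta,g(\tau)+t\chi(\tau)\big).$$

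Whenever the argument is shifted, both the old and the new radius are at most $\sigma_0$. Hence $W_1=W_0$ for $\sigma\ge\sigma_0$. For small $\sigma$, $W_1$ is independent of $\sigma$, so it extends continuously to $Z$. It is positive, and $W_1\le b/(2R^2)$ on $Z_0$.

Fix $z\in Y:=\{z\in Z:\sigma^2W_1\le b\}$ and a minimizing $t$. If $\sigma=0$, use any $\tau<\tau_1-1$. Put $\tau'=g(\tau)+t\chi(\tau)$ and $P=P_{e^{\tau'}\theta}$. The function

$$\hat P_z(\vartheta,\varsigma)=P\big(\vartheta,g(\varsigma)+t\chi(\varsigma)\big)$$

majorizes $W_1$ and touches it at $z$. Its value and angular derivative at $z$ equal those of $P$ at $(\theta,\tau')$. We claim that the $\tau$-derivatives differ by at most $C\sqrt\delta$, with $C$ independent of $\delta$.

For $\tau\ge\tau_1+1$, this follows from $g'=1$ and $|t\chi'|\le\delta$. For $\tau<\tau_1+1$, we have $\chi=1$ and $g(\tau)\in[\tau_1,\tau_1+1]$. For $|h|\le1$, (12) then gives

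$$P(\theta,\tau'+h)\ge W^{T+2}(\theta,\tau_1)\ge W^{T-2}(\theta,\tau_1)-\delta\ge W^T(\theta,g(\tau))-\delta=P(\theta,\tau')-\delta.$$

Taylor's formula with $h=\pm\sqrt\delta$ yields $|\partial_\tau P(\theta,\tau')|\le C\sqrt\delta$, which proves the claim.

For small $\delta$, (11) and the choice of $\sigma_0$ now provide bounded inputs $v_z$ with

$$\mathcal E_\eta\hat P_z(z)+\tilde s(z,v_z,\omega)\le-\tfrac\varepsilon2(1+|\omega|^2),\qquad\zeta\in\tilde F_{\varepsilon/2}(z,v_z).\tag{13}$$

This holds for $\sigma^2|\omega|^2\le\nu$, and for all $\omega$ if $\sigma\le\sigma_0$. If $\sigma^2W_1(z)\ge b-\varepsilon$, then $z\notin Z_0$ and no shift occurs, so (S4) gives

$$\mathcal E_\eta\hat P_z(z)\le-\varepsilon/R^2.\tag{14}$$

From now on, $\delta$ is fixed. All shifted radii are at least $e^{\tau_1-T}$, and $\hat P_z$ is independent of the radius below $e^{\tau_1-1}$. As functions of $(\theta,\sigma)$, the $\hat P_z$ are therefore smooth and uniformly bounded in $C^2(\mathbb K)$.

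*Step 3: a finite family.* Choose a finite $r$-net $\{z_j\}$ in $Y$ and put

$$h_j(z)=\hat P_{z_j}(z)+|z-z_j|^2,\qquad W=\min_jh_j.$$

Then $h_j\ge W_1+|z-z_j|^2$ on $Z$, and $W\le W_1+Cr$ on $Y$. For small $r$, this gives (C1) and $W<b/R^2$ on $Z_0$. If $\sigma^2W(z)\le b$, then $z\in Y$, and every minimizing index satisfies $|z-z_j|^2\le Cr$.

Choose distinct inputs $v_j$ within distance $r$ of $v_{z_j}$. Let $j$ be minimizing at such a point $z$, and let $(\zeta,\omega)$ be admissible at $(z,v_j)$. By (F2), $\zeta\in\tilde F_{\varepsilon/2}(z_j,v_{z_j})$ for small $r$. Apply (13) at $z_j$, using $\omega$ if $\sigma_j\le\sigma_0$ and $\omega\min\{1,\sigma/\sigma_j\}$ otherwise. All resulting errors are $o(1)(1+|\omega|^2)$, uniformly as $r\to0$. Hence

$$\mathcal E_\eta h_j(z)+\tilde s(z,v_j,\omega)<0.$$

If $\sigma^2W(z)=b$, then (14) applies at $z_j$ for small $r$ and gives $\mathcal E_\eta h_j(z)<0$ in the same way.

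Finally, choose $M$ such that $\mathbb U$ contains all $v_j$. Take smooth functions $\chi_j:\mathbb U\to[0,1]$ with disjoint supports and $\chi_j(v)=1$ exactly at $v=v_j$. For $\Lambda>\max_j\max_{\mathbb K}h_j$, set

$$Q(z,v)=\Lambda-\sum_j\chi_j(v)\big(\Lambda-h_j(z)\big).$$

The minimizers of $Q(z,\cdot)$ are exactly the $v_j$ with minimizing $j$, and $Q(\cdot,v_j)=h_j$. Thus (C2) and (C3) hold. ∎

We now construct a solution of (3) from this certificate. By (F4) and compactness, there is $\kappa>0$ such that $W+2\kappa\le b/R^2$ on $Z_0$ and

$$\mathcal L_\eta Q+2a\,\theta^\top\eta+\tilde s\le-\kappa(1+|\eta|^2)\tag{15}$$

for all admissible $(\zeta,\omega)$ whenever $z\in Z$, $Q(z,v)\le a\le W(z)+2\kappa$, and $\sigma^2a\le b$. We can also ensure that (15) holds without $\tilde s$ if, in addition, $\sigma^2a\ge b-\kappa$. Since $Q$ is Lipschitz, the set $\{v:Q(z,v)\le W(z)+\kappa\}$ occupies at least a fixed fraction $\pi_0>0$ of the volume of $\mathbb U$.

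Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[\kappa,\infty)$. For $\Gamma>2^{T_k}/\pi_0$, put

$$\rho_0(z,a,v)=\Gamma\,\psi(a-Q(z,v)).$$

Then $\bar\rho_0\ge\pi_0\Gamma$ whenever $a\ge W+2\kappa$, which gives (3e). By (C1), $\rho_0$ vanishes on the set in (3d). Furthermore,

$$\mathcal G\rho_0-\tilde s\,\partial_a\rho_0=k\bar\rho_0-\Gamma\psi'(a-Q)\,\Theta,\qquad\Theta=\mathcal L_\eta Q+2a\,\theta^\top\eta+\tilde s+\tfrac3k(1+|\eta|^2).$$

For large $k$, this is nonnegative on $\mathcal A$, as the following cases show.

- If $\psi'(a-Q)=0$, the claim is immediate.
- If $\psi'(a-Q)\ne0$ and $a\le W+2\kappa$, then (15) gives $\Theta\le0$ for $k\ge3/\kappa$.
- If $\psi'(a-Q)\ne0$ and $a>W+2\kappa$, then $\bar\rho_0\ge\pi_0\Gamma$. Since $a\le\max Q+\kappa$ and $H\prec0$, we have $\Theta\le C_1$ uniformly for large $k$. It suffices to take $k\pi_0\ge C_1\max\psi'$.

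The same three cases give $\mathcal G\rho_0\ge0$ on the set in (3c) once $k\ge R^2/\kappa$. In the third case, $a\le\max Q+\kappa$ and $\sigma^2(a+1)\ge b$ bound $\sigma$ from below, and hence $|\omega|$ from above, independently of $k$.

Fix such a $k$, large enough that $(M,b,k)$ is a parameter triple and $k\ge\max|\partial_{z_i}Q|$ for all $i$. Set

$$\rho=\rho_0+\tfrac12+\iota a.$$

For sufficiently small $\iota>0$, all inequalities in (3) hold strictly. Indeed, the constant contributes $k/2$ to (3b) and (3c), while $\iota a$ contributes at least $-C\iota$.

The left side of (3b) is quadratic in $\omega$, with leading matrix $-\partial_a\rho\,(H+\frac3kB_w^\top B_w)\succ0$. It is therefore at least $c(1+|\omega|^2)$. All other conditions are posed on compact sets. Hence (3) is preserved under small perturbations of $\rho$ in $C^1(\mathbb K\times[0,k]\times\mathbb U)$. Polynomials are dense in this space, which completes the proof. ∎

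## B Proof of Corollary 5

For polynomial $\Phi$, all expressions in (3) are polynomials, and their domains are semialgebraic. Only the domain of (3b) is unbounded. There, replace $\omega$ by $\omega/\omega_0$, multiply by $\omega_0^2$, and impose

$$\omega_0^2+|\omega|^2=1,\qquad\sigma^2|\omega|^2\le\nu\omega_0^2.$$

For $\omega_0\ne0$, positivity is equivalent to (3b). For $\omega_0=0$, it follows from (3a) and $H+\frac3kB_w^\top B_w\prec0$. Thus (3) is equivalent to the strict positivity of finitely many polynomials, each affine in $\rho$, on compact semialgebraic sets.

Every such set is a finite union of sets $\{q_1\ge0,\dots,q_l\ge0\}$ with polynomial $q_i$ [19, Thm. 2.7.2]. Add a redundant ball constraint to each description. Putinar's theorem [18] states that a polynomial strictly positive on such a set has the form $s_0+\sum_i s_iq_i$ with SOS polynomials $s_i$.

The relaxation requires this representation, with bounded degrees, after subtracting a common slack $t>0$ from each polynomial. It is a semidefinite program. Its feasibility implies (3), and every solution of (3) is feasible at sufficiently high degree. Theorem 4 gives the claim. ∎

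## C Proof of Corollary 6

Let $\mu_0$ be the feedback of [1]. It is $C^1$ and satisfies $|\mu_0(x)|\le C|x|$ on $\mathbb X$. The Schur complement computations in [1, Apps. A, B] give

$$\nabla V_0(x)^\top(\xi+B_ww)+\frac{\hat s(x,\mu_0(x),w)}{\lambda(x)}\le-c(|x|^2+|w|^2)\tag{16}$$

for $x\in\mathbb X$ and $\xi\in F_0(x,\mu_0(x))$, with a continuous multiplier $\lambda>0$. For stabilization, take $\lambda=1$. After decreasing $c$, (16) also holds for $F_\varepsilon$ with small $\varepsilon>0$.

Choose $c_2$ with $\max_{\mathbb X_0}V_0<c_2<c^*$. Since $|\hat s|\le C(|x|^2+|w|^2)$, there is $c_1\in(0,c_2/2)$ such that $\lambda(x)$ may be replaced by $\lambda(0)$ in (16) on $\{V_0\le2c_1\}$. By (F3), for small $\nu$ we have $\dot V_0<0$ on $\{c_1\le V_0\le c^*\}$. Hence $\{V_0\le c_2\}$ is invariant, and it lies in the interior of $\mathbb X$.

Choose a smooth $\varphi$ with $\varphi(0)=0$ and

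$$\varphi'=\lambda(0)\text{ on }[0,c_1],\qquad\varphi'\ge\lambda(0)\text{ everywhere},\qquad\varphi'\ge\max_{\mathbb X}\lambda\text{ on }[2c_1,\infty).$$

Then $\frac d{dt}\varphi(V_0)+s\le-c(|x|^2+|w|^2)$ on $\{V_0\le c_2\}$. Integration proves (2), and Theorem 4 applies. ∎

## D Proof of Proposition 8

Let $c_u\ge1/2$. For every $\varepsilon>0$, the pair $(\xi,w)=(0,0)$ is allowed in $\Sigma_\varepsilon$ for all inputs and all $x$ near $-1/2$. The state can thus remain at $-1/2\in\mathbb X_0$ indefinitely, contradicting (2).

Let $c_u<1/2$. Choose $r$ with $\max\{c_u,1/3\}<r<1/2$, put $b=(\log r)^2$, and take $\kappa>0$ with $(\log2)^2+\kappa\pi^2<b$. Define $V(-1)=b+1$ and, elsewhere,

$$V(x)=\min\Big\{b+1,\ \min_{j\in\mathbb Z}\big[(\log|1+x|)^2+\kappa(\arg(1+x)+2\pi j)^2\big]\Big\}.$$

Then (S1) holds and $\Omega\subseteq\{r\le|1+x|\le1/r\}$. On $\Omega$, the gradient $p$ of a minimizing smooth branch satisfies (S2) and $c|x|\le|p|\le C|x|$. For $u=-Lp/(1+x)$ and $\xi\in F_\varepsilon(x,u)$,

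$$p^\top(\xi+w)\le-L\Big(1-\frac{c_u+\varepsilon}{r}\Big)|p|^2+(c_x+\varepsilon)|x||p|+|p||w|.$$

Small $\varepsilon$ and large $L$ give (S3) and (S4). Lemma 12 and Theorem 4 show that (3) is feasible.

Finally, consider a locally Lipschitz feedback that is exponentially stabilizing on $\mathbb X_0$. The nominal solutions depend continuously on $x(0)$ and satisfy

$$1+x(t)=(1+x(0))\exp\Big(\int_0^tu\,d\tau\Big)\ne0.$$

The flow would deform the circle $\{|1+x|=1\}\subset\mathbb X_0$ into a small disc around the origin without meeting $-1$. This is impossible, because the circle has winding number one around $-1$. ∎
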